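# When Is Greedy Outsourcing Optimal? Regression Under Human Assistance on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In ridge regression under human assistance, a learner hands some samples to a human and fits a model to the rest. The problem is NP-hard, and the standard greedy algorithm never takes back a sample it has handed over. In this paper, we ask how many samples this algorithm assigns differently from the exact optimum when the $N$ samples are i.i.d. Under regularity conditions, the answer depends on whether the population-optimal machine regions at different automation levels are nested. If they are strictly nested, the number of misassigned samples has an exponential tail that does not depend on $N$, and the approximation ratio is $1+O_P(N^{-2})$. If some region retreats as automation increases, then at some level the algorithm misassigns $\Omega(N)$ samples and loses a constant factor. Both cases occur with Gaussian responses, and the orders in the first case cannot be improved.

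## 1 Introduction

Many prediction tasks are shared between a model and a human expert whose time is limited. De et al. [1] formalized this for ridge regression: choose the outsourced samples and the model jointly, so that the total error is smallest. They showed that the problem is NP-hard and proposed a greedy algorithm, which repeatedly outsources the sample whose removal helps most.

Their guarantee rests on approximate submodularity. It concerns the logarithm of the loss, and its factor is at most $1/2$. Their experiments look much better, and they ask for bounds that explain this.

We approach the matter through a different question: *on random data, how many samples does the greedy algorithm get wrong?* One might expect the number to grow with $N$, since the algorithm takes $\Theta(N)$ irrevocable decisions, each using a model fitted to the outcome of the earlier ones. We make the following contributions:

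I. If the population-optimal machine regions grow strictly with the automation level, the probability of more than $k$ mistakes is at most $Ce^{-k/C}$, for every $N$. The mistakes lie among a few identifiable samples, so trying a constant number of reassignments yields the exact optimum with probability $0.99$ (Theorem 4).

II. If the regions retreat anywhere, every nested sequence of outsourced sets makes $\Omega(N)$ mistakes and has $\Omega(N)$ excess loss at some level (Theorem 5).

III. With Gaussian noise, the regions are strictly nested under strong regularization, for any bounded regression function. They are also strictly nested under weak regularization if that function is nearly linear (Theorem 6). In between, nestedness can fail (Proposition 7).

IV. Even for standard Gaussian data, the algorithm misses the optimum with probability bounded away from zero (Proposition 8).

These results concern the training objective for a fixed distribution. The constants depend on that distribution, including its dimension, and we do not compute them.

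## 2 Related Work

The closest work is De et al. [1], together with its extension to classification [2]. Both give worst-case guarantees through approximate submodularity. We analyze the algorithm of [1] unchanged and use no submodularity.

With no human error and no regularization, the problem is least trimmed squares [3], and the greedy algorithm is classical sequential outlier deletion, as in [4]. In fixed dimension, least trimmed squares can be solved exactly in polynomial time, with an exponent that grows with the dimension [5]. That an optimal subset consists of the best-fitted samples is the observation behind [6].

The nearest probabilistic analyses are by Johansen and Nielsen, for iterated trimming [7] and the Forward Search [8]. Those procedures reselect their subset at every step, and the results describe the estimator at scale $N^{-1/2}$. Here deletions are permanent, and we compare with the exact optimum at scale $N^{-1}$, where individual samples are visible. For the related problem of finding influential subsets, Weiner et al. [9] give conditions under which a faster method agrees with greedy deletion. They do not compare either method with the optimum.

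Our main result is similar in spirit to the small integrality gap and small core of random knapsack instances [10, 11]. In our problem, however, each decision changes the value of every other sample. The proof of Lemma 2 follows the pattern of a Kac–Rice argument, and the formula in Eq. 1 is that of Rockafellar and Uryasev [12].

## 3 Problem Formulation

Let $z_i=(x_i,y_i,c_i)$, $i\in\mathcal V=\{1,\dots,N\}$, be i.i.d. with law $P$. Here $x_i\in\mathbb R^d$ is a feature vector, $y_i$ a response and $c_i\ge0$ the human error. Fix $\lambda\geq0$. The loss of outsourcing $\mathcal S\subseteq\mathcal V$ is
$$\ell(\mathcal S)=\sum_{i\in\mathcal S}c_i+\min_w\sum_{i\notin\mathcal S}\big[(y_i-x_i^\top w)^2+\lambda\|w\|^2\big].$$
We work with the set $T=\mathcal V\setminus\mathcal S$ kept by the machine. Define
$$g(z,w)=(y-x^\top w)^2+\lambda\|w\|^2-c,\qquad \Phi(T)=\min_w\sum_{i\in T}g_i(w),$$
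where $g_i=g(z_i,\cdot)$. Then $\ell(\mathcal S)=\Phi(T)+\sum_{i\in\mathcal V} c_i$.

The greedy algorithm starts from $T_N=\mathcal V$ and obtains $T_{j-1}$ by deleting the sample $i\in T_j$ that minimizes $\Phi(T_j\setminus i)$. We compare $T_j$ with a set $T_j^*$ that minimizes $\Phi$ among sets of size $j$. Ties are broken in any measurable way. The elements of $T_j\triangle T_j^*$ are the *mistakes*, and $j/N$ is the *automation level*.

**The population problem.** Fix a lowest level $\beta_0\in(0,1)$. Throughout, we assume:

**(A)** $x$ and $c$ are bounded, $y$ is sub-Gaussian and has a conditional density given $x$, and $P(x^\top u=0)<\beta_0$ for every $u\neq0$.

For a model and threshold $\xi=(w,\theta)$, put $h(z,\xi)=g(z,w)-\theta$ and $\psi(\xi)=\mathbb E\min\{h(z,\xi),0\}$. Let $q_w$ be the quantile function of $g(z,w)$. The population objective at level $\beta$ is
$$L_\beta(w)=\int_0^\beta q_w(s)\,ds=\max_\theta\{\beta\theta+\psi(w,\theta)\}.\tag{1}$$

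We call $P$ *regular* if the following conditions hold.

- For each $\beta\in(\beta_0,1)$, $L_\beta$ has a unique minimizer $\bar w_\beta$. We write $\bar\theta_\beta=q_{\bar w_\beta}(\beta)$ and $\bar\xi_\beta=(\bar w_\beta,\bar\theta_\beta)$.
- For each such $\beta$, $\psi$ is $C^2$ near $\bar\xi_\beta$, $\partial_\theta^2\psi(\bar\xi_\beta)<0$, and $M_\beta=\nabla^2\psi(\bar\xi_\beta)$ is invertible.
- $\liminf_{\beta\to1}(1+|\bar\theta_\beta|)\,p_\beta=0$, where $p_\beta=\sup_{r>0}P(0<h(z,\bar\xi_\beta)\le r)/r$.

The second condition says that $g$ has a positive density at the threshold and that the minimum is nondegenerate. The third says that this density thins out in the upper tail.

Let $e=(0,\dots,0,1)\in\mathbb R^{d+1}$. Near $\bar\xi_\beta$ we have $\nabla\psi=\mathbb E[\mathbf 1\{h\le0\}\nabla h]$. Uniqueness makes $\beta\mapsto\bar\xi_\beta$ continuous. Optimality and the inverse function theorem then give
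$$\nabla\psi(\bar\xi_\beta)=-\beta e,\qquad \tfrac{d}{d\beta}\bar\xi_\beta=-M_\beta^{-1}e.\tag{2}$$

The *machine region* is $R_\beta=\{z:h(z,\bar\xi_\beta)\le0\}$, which has probability $\beta$. We measure the outward speed of its boundary by
$$v_\beta(z)=-\tfrac{d}{d\beta}h(z,\bar\xi_\beta)=\nabla h(z,\bar\xi_\beta)^\top M_\beta^{-1}e,$$
$$v(\beta)=\min\{v_\beta(z):z\in\operatorname{supp}P,\ h(z,\bar\xi_\beta)=0\}.$$
The regions are *strictly nested* if $v(\beta)>0$ for all $\beta\in(\beta_0,1)$.

## 4 A Guarantee That Does Not Depend on the Sample Size

In this section, $P$ is regular. We first show that the greedy algorithm is near the optimum at some level close to full automation. Then we linearize the optimality conditions at all scales. Finally, we show that the algorithm corrects its own errors, which brings them down from $o(N)$ to $O(1)$.

The letter $C$ denotes constants independent of $N$, which may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-N/C}$.

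### 4.1 Preliminaries

Let $w(T)$ attain $\Phi(T)$, let $\theta(T)=\max_{i\in T}g_i(w(T))$, and let $\xi(T)=(w(T),\theta(T))$. Write $\xi_j=(w_j,\theta_j)=\xi(T_j)$ and $\xi^*_j=(w_j^*,\theta_j^*)=\xi(T_j^*)$. With $h_i=h(z_i,\cdot)$, the *depth* of the mistakes is
$$\Delta_j=N\max\{|h_i(\xi_j^*)|:i\in T_j\triangle T_j^*\},\qquad \max\emptyset=0 .$$

On the event of Lemma A.3(a), which holds w.o.p., every $T$ with $|T|\ge\beta_0N$ satisfies $\|w(T)\|\le C$ and
$$\|w(T)-w\|\le\frac CN\Big\|\sum_{i\in T}\nabla g_i(w)\Big\|\quad\text{for all }w.\tag{3}$$
The definition of $\Phi$ gives $g_i(w(T))\le\Phi(T)-\Phi(T\setminus i)\le g_i(w(T\setminus i))$. By Eq. 3, the two outer terms differ by at most $C(1+y_i^2)/N$. Hence, if the algorithm deletes $i$ from $T_j$, then
$$\Phi(T_j)-\Phi(T_{j-1})\ge\theta_j,\qquad -C(1+y_i^2)/N\le h_i(\xi_j)\le0.\tag{4}$$

Define $\Gamma(\xi)=\sum_i\mathbf 1\{h_i(\xi)\le0\}\nabla h_i(\xi)$. Its last coordinate is $-\#\{i:h_i(\xi)\le0\}$. The *holes* of $T$ are the samples in $Q(T)=\{i\notin T:h_i(\xi(T))\le0\}$. The normal equations give
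$$\Gamma(\xi(T))=-|T|\,e+\sum_{i\in Q(T)}\nabla h_i(\xi(T)).\tag{5}$$
The set $T_j^*$ consists of $j$ samples with the smallest $g_i(w_j^*)$, since otherwise a swap would improve it. Its holes therefore satisfy $h_i(\xi_j^*)=0$.

### 4.2 The initial phase

**Lemma 1.** *There are levels $\gamma$ arbitrarily close to $1$ such that, for every $\delta>0$, w.o.p. some $s$ satisfies $|s/N-\gamma|\le\delta$ and $\Delta_s\le\delta N$.*

*Proof.* In this proof $C$ does not depend on $\gamma$, and $o(1)$ denotes a quantity that is w.o.p. smaller in norm than any fixed positive number. Let $Y=(1+|\bar\theta_\gamma|)^{1/2}$ and $\bar T=\{i:z_i\in R_\gamma\}$. By Eq. 2 and Hoeffding's inequality, $|\bar T|=\gamma N+o(N)$ and $\sum_{i\in\bar T}\nabla g_i(\bar w_\gamma)=o(N)$.

Let $s$ be the smallest index with $\bar T\subseteq T_s$, and let $u=w_s-\bar w_\gamma$. The sample deleted from $T_s$ lies in $\bar T$, so it has $|y_i|\le CY$. Eq. 4 then gives $\theta_s\le\bar\theta_\gamma+CY\|u\|+o(1)$. It follows that every $i\in T_s$ has $|y_i|\le CY$ and
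$$h_i(\bar\xi_\gamma)\le CY\|u\|+o(1).$$
By Lemma A.1, $|T_s\setminus\bar T|/N\le Cp_\gamma Y\|u\|+o(1)$. Eq. 3 now yields
$$\|u\|\le CY^2p_\gamma\|u\|+o(1).$$
Choose $\gamma$ with $CY^2p_\gamma\le1/2$. Then $u=o(1)$ and $s=\gamma N+o(N)$. Moreover, $h_i(\bar\xi_\gamma)$ is at most $o(1)$ on $T_s$ and positive outside $T_s$. Since $\xi_s^*=\bar\xi_\gamma+o(1)$ by Lemma A.3(c), we get $\Delta_s=o(N)$. ∎

### 4.3 Linearization at all scales

Given $\varepsilon,\rho>0$ and $\beta=m/N$, let $B$ be the closed ball of radius $\rho$ around $\bar\xi_\beta$. Let $\mathcal L(m,k)$ be the event that
$$\big\|\Gamma(\xi)-\Gamma(\xi_m^*)-NM_\beta(\xi-\xi_m^*)\big\|\le\varepsilon\big(k+N\|\xi-\xi_m^*\|\big)\quad\text{for all }\xi\in B.\tag{6}$$
The center $\xi_m^*$ is random, and a plain union bound over its possible locations would require $k\gtrsim\log N$. The next lemma avoids this loss.

**Lemma 2.** *Let $J\subset(\beta_0,1)$ be compact and let $\varepsilon>0$. For every sufficiently small $\rho$ there is $C$ such that $\mathcal L(m,k)$ fails with probability at most $Ce^{-k/C}$ whenever $m/N\in J$ and $1\le k\le N$.*

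*Proof.* Write $d'=d+1$ and $f_\xi(z)=\mathbf 1\{h(z,\xi)\le0\}\nabla h(z,\xi)$. For $\xi\in B$ these functions are uniformly bounded. Take $\varepsilon'\le\varepsilon/20$ with $\varepsilon'\|M_\beta^{-1}\|\le1/2$ on $J$. Take $\rho\le1$ so small that $\|\nabla^2\psi-M_\beta\|\le\varepsilon'$ on $B$ for all $\beta\in J$.

Fix $r\in[1,4N]$. We show that, except with probability $Cr^{d'/2}e^{-r/C}$, the left side of Eq. 6 is at most $\varepsilon r/2$ for all $\xi\in B$ with $N\|\xi-\xi_m^*\|\le r$. A union bound over $r=k,2k,4k,\dots$ then proves the lemma.

*Locating the center.* By Lemma A.3(c), $\xi_m^*\in B$ w.o.p. By Lemma A.1, except with probability $Ce^{-r}$, both $\|\Gamma(\xi)-N\nabla\psi(\xi)\|$ and $\#\{i:h_i(\xi)=0\}$ are at most $C\sqrt{Nr}$ throughout $B$. Eqs. 2 and 5 then give $\|\xi_m^*-\bar\xi_\beta\|\le C\sqrt{r/N}$. Cover this part of $B$ by $C(N/r)^{d'/2}$ balls of radius $r/N$ with deterministic centers $\zeta\in B$.

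*A fixed center.* Let $B_\zeta=\{\xi\in B:\|\xi-\zeta\|\le2r/N\}$. Let $W$ be the set of $z$ such that $h(z,\xi)=0$ for some $\xi\in B_\zeta$. Since $h(z,\zeta)$ has a bounded density near zero, $P(W)\le C\min\{r/N,\rho\}$. For $\xi\in B_\zeta$,
$$f_\xi-f_\zeta=\mathbf 1\{h(\cdot,\zeta)\le0\}\,\nabla^2h\,(\xi-\zeta)+\big(\mathbf 1\{h(\cdot,\xi)\le0\}-\mathbf 1\{h(\cdot,\zeta)\le0\}\big)\nabla h(\cdot,\xi).$$
By Lemma A.1, w.o.p. the sample sum of the first term is within $\varepsilon'N\|\xi-\zeta\|$ of its mean, for all $\xi$ and $\zeta$ simultaneously.

The second term vanishes outside $W$. Let $\mathcal B_\zeta$ be the event that its sample sum deviates from its mean by more than $\varepsilon'r$ for some $\xi\in B_\zeta$. Lemma A.1 gives $\Pr(\mathcal B_\zeta)\le Ce^{-r/C}$. Outside $\mathcal B_\zeta$, we have
$$\|\Gamma(\xi)-\Gamma(\zeta)-NM_\beta(\xi-\zeta)\|\le5\varepsilon'r\quad\text{on }B_\zeta.$$
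This gives the required bound if $\|\xi_m^*-\zeta\|\le r/N$. It remains to bound $\sum_\zeta\Pr(\mathcal B_\zeta,\ \xi_m^*\in B_\zeta)$.

*Decoupling.* Let $n_W$ be the number of samples in $W$, and let $X=\sum_{z_i\notin W}f_\zeta(z_i)$. If $\xi_m^*\in B_\zeta$, all holes of $T_m^*$ lie in $W$, so Eq. 5 gives
$$\|X+me\|\le C(r+n_W).$$
Condition on the indices and values of the samples in $W$. This determines $\mathcal B_\zeta$ and $n_W$, and leaves $X$ a sum of $N-n_W$ bounded i.i.d. vectors.

Their covariance is bounded below. To see this, suppose that $(u,s)^\top f_{\bar\xi_\beta}$ is almost surely constant. The constant is zero because $P(R_\beta)<1$, and taking expectations gives $s=0$. Thus $(y-x^\top\bar w_\beta)\,x^\top u=\lambda\bar w_\beta^\top u$ almost surely on $R_\beta$. By (A), this forces $x^\top u=0$ almost surely on $R_\beta$, and hence $u=0$. By continuity and compactness, a lower bound holds uniformly for $\beta\in J$ and $\zeta\in B$. It survives conditioning on $z\notin W$ when $\rho$ is small.

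By Lemma A.2, the conditional probability that $\xi_m^*\in B_\zeta$ is at most $CN^{-d'/2}(r+n_W)^{d'}$. This bound is trivial if $n_W>N/2$. Since $n_W$ is binomial with mean at most $Cr$, Cauchy–Schwarz gives
$$\Pr(\mathcal B_\zeta,\ \xi_m^*\in B_\zeta)\le CN^{-d'/2}r^{d'}e^{-r/C}.$$
Summing over the centers cancels the power of $N$ and leaves $Cr^{d'/2}e^{-r/C}$. ∎

### 4.4 Self-correction

The next lemma is deterministic. Its key step is Eq. 11: each hole $i$ raises the greedy threshold above the optimal one by about $v_\beta(z_i)/N$. With positive speeds, an algorithm that has made mistakes therefore gains more than the optimum in its next steps.

**Lemma 3.** *Let $J\subset(\beta_0,1)$ be a compact interval on which $v>0$. There are integers $A,K_0$ and numbers $\varepsilon,\rho,\eta>0$, with $\rho$ small enough for Lemma 2, for which the following holds. Let $K\in[K_0,\eta N]$ be an integer, let $j_0=m+4AK$, and let $m/N,\,j_0/N\in J$. Assume $\mathcal L(m,K)$, the event of Lemma A.3(a), and $\|\xi_j^*-\bar\xi_{j/N}\|\le\rho/4$ for all $j/N\in J$. Then*
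$$\Delta_{j_0}\le K\quad\Longrightarrow\quad\Delta_j\le K/2\ \text{ for all }j\in[m,m+2AK].$$

*Proof.* Write $\beta=m/N$ and $M=M_\beta$. The indices $j,s,t$ range over $[m,j_0]$. Constants $C$ depend only on $P,\lambda,\beta_0,J$, and constants $C_A$ may also depend on $A$. We write $o(K)$ for a quantity bounded by $C_A(\varepsilon+\rho+1/K_0)K$.

The parameters are chosen in this order. First, $A$ is large. Then $\varepsilon$, $\rho$ and $1/K_0$ are so small that every $o(K)$ below is at most $K/A$. Finally, $\eta$ is so small that all parameters $\xi$ below lie in the interior of $B$. Every sample that occurs lies in $T_{j_0}$ or has $h_i\le1$ somewhere on $B$, so it has $|y_i|\le C$.

*Step 1: the optimal path.* Apply Eq. 6 at $\xi_j^*$ and at $\xi_j^*-re$, and let $r\downarrow0$. This shows that $T_j^*$ has at most $2\varepsilon(K+\|U\|)$ holes, where $U=N(\xi_j^*-\xi_m^*)$. Eqs. 5 and 6 then give $\|MU+(j-m)e\|\le C\varepsilon(K+\|U\|)$, and so
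$$N(\xi_j^*-\xi_m^*)=-(j-m)M^{-1}e+o(K).\tag{7}$$

Call $\xi$ *local* if $N\|\xi-\xi_m^*\|\le CAK$, and call $i$ *active* if $N|h_i(\xi_m^*)|\le CAK$, with constants as large as needed below. The last coordinate of Eq. 6 gives, for local $\xi$ and $0\le r\le CAK$,
$$\#\{i:N|h_i(\xi)|\le r\}\le Cr+o(K).\tag{8}$$
An active sample has $|h_i(\bar\xi_\beta)|\le C\rho$. By compactness, for small $\rho$, its speed $v_i=v_\beta(z_i)$ is at least some $v_0>0$ that does not depend on the parameters being chosen. By Eq. 7, active samples satisfy
$$Nh_i(\xi_j^*)=Nh_i(\xi_s^*)+(s-j)v_i+o(K).\tag{9}$$

*Step 2: the greedy path is local.* Put
$$a_j=N\|\xi_j-\xi_j^*\|,\qquad D_j=N\big(\Phi(T_j)-\Phi(T_j^*)\big)\ge0.$$
By Eq. 3, $N\|w(T)-w(T')\|\le C|T\triangle T'|$ for all sets considered here. Any $j$ samples include one with $g_i(w_j^*)\ge\theta_j^*$, so $\theta_j\ge\theta_j^*-C\|w_j-w_j^*\|$. For $j\le s$, the inclusion $T_j\subseteq T_s$ gives $\theta_j\le\theta_s+C\|w_j-w_s\|$. With Eq. 7, these facts yield
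$$a_j\le C(a_s+s-j)+o(K)\qquad(j\le s).\tag{10}$$

Since $\Delta_{j_0}\le K$, Eq. 8 gives $|T_{j_0}\triangle T_{j_0}^*|\le CK$. Also $Nh_i(\xi^*_{j_0})\le K$ on $T_{j_0}$. Hence $a_{j_0}\le CK$, and every $\xi_j$ is local by Eq. 10.

By Eq. 4, the samples deleted between $j_0$ and $m$ are active. Those deleted earlier have $Nh_i(\xi_{j_0}^*)\ge-K$. It follows that all holes of $T_j$ and all elements of $T_j\triangle T_j^*$ are active. In particular, $|Q(T_j)|\le CAK$.

*Step 3: holes raise the threshold.* Subtract Eq. 5 for $T_j^*$ from Eq. 5 for $T_j$, and use Eq. 6:
$$N(\xi_j-\xi_j^*)=M^{-1}\sum_{i\in Q(T_j)}\nabla h_i(\bar\xi_\beta)+o(K).$$
Thus $a_j\le C|Q(T_j)|+o(K)$. Since $M$ is symmetric, the last coordinate reads
$$N(\theta_j-\theta_j^*)=\sum_{i\in Q(T_j)}v_i+o(K)\ \ge\ a_j/C-o(K).\tag{11}$$

Adding a sample of $T_j^*\setminus T_{j-1}^*$ to $T_{j-1}^*$ shows that
$$\Phi(T_j^*)-\Phi(T_{j-1}^*)\le\theta_j^*+C\|w_j^*-w_{j-1}^*\|\le\theta_j^*+o(K)/N.$$
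Together with Eqs. 4 and 11, this gives $D_{j-1}\le D_j-a_j/C+o(K)$. Since $D_m\ge0$,
$$\sum_{j=m+1}^s a_j\le CD_s+K\cdot o(K).\tag{12}$$

We will use the following consequence:
$$\text{if }b\ge K/\sqrt A,\ a_s\le b\text{ and }D_s\le b^2,\text{ then }a_j\le Cb\text{ for all }j\le s.\tag{13}$$
If $s-j\le\lceil b\rceil$, this follows from Eq. 10. Otherwise, Eq. 12 provides $t\in(j,j+\lceil b\rceil]$ with $a_t\le Cb$, and we apply Eq. 10 from $t$.

*Step 4: old mistakes expire.* A sample in $T_j\setminus T_j^*$ has $0\le Nh_i(\xi_j^*)\le Ca_j$, and such samples make up half of the mistakes. Evaluating $T_j$ at $w_j^*$ and using Eq. 8, we get
$$D_j\le\Delta_j\,|T_j\triangle T_j^*|,\qquad|T_j\triangle T_j^*|\le Ca_j+o(K).\tag{14}$$

Now let $i\in T_j^*\setminus T_j$ and $s\ge j$. If $i\notin T_s$, then $Nh_i(\xi_s^*)\ge-\Delta_s$. Otherwise $i$ was deleted from some $T_t$ with $j<t\le s$, and Eq. 4 gives $Nh_i(\xi_t^*)\ge-Ca_t-C$. Applying Eq. 9 in both cases,
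$$\Delta_j\le\max\Big\{\Delta_s-v_0(s-j),\ C\max_{j\le t\le s}a_t\Big\}+o(K).\tag{15}$$

*Step 5: conclusion.* We have $a_{j_0}\le CK$ and $D_{j_0}\le CK^2$. By Eqs. 13 and 15, $a_j\le CK$ and $\Delta_j\le CK$ for all $j$.

By Eq. 12, some $s\in(m+3AK,j_0]$ has $a_s\le CK/A$. Eq. 14 gives $D_s\le CK^2/A$, and so Eq. 13 gives $a_j\le CK/\sqrt A$ for all $j\le s$. For $j\le m+2AK$, Eq. 15 now yields
$$\Delta_j\le\max\{CK-v_0AK,\ CK/\sqrt A\}+K/A.$$
This is at most $K/2$ when $A$ is large. ∎

### 4.5 The main result and its converse

**Theorem 4.** *Suppose that $P$ is regular and its machine regions are strictly nested. For every compact $J\subset(\beta_0,1)$ there is $C$ such that, for all $N$, all $m/N\in J$ and all $1\le k\le N$, the following holds with probability at least $1-Ce^{-k/C}$:*
$$|T_m\triangle T_m^*|\le k,\qquad\|w_m-w_m^*\|\le\frac kN,\qquad\Phi(T_m)-\Phi(T_m^*)\le\frac{k^2}N,$$
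*and all mistakes are among the $k$ samples with the smallest $|h_i(\xi_m)|$.*

*Proof.* Take $\gamma>\max J$ from Lemma 1. Take a compact interval $J'\subset(\beta_0,1)$ that contains $J$ and has $\gamma$ in its interior. Apply Lemma 3 to $J'$, decreasing $\eta$ so that $7A\eta\le\gamma-\max J$. Let $K=\lfloor\eta N\rfloor$. We may assume that $N$ is large.

By Lemmas 1, 2 and A.3, the following hold w.o.p.:

- the event of Lemma A.3(a), and $\|\xi_j^*-\bar\xi_{j/N}\|\le\rho/4$ for all $j/N\in J'$;
- $\mathcal L(j,K)$ for all $j/N\in J'$;
- $\Delta_s\le K$ for some $s\ge m+6AK$ with $s/N\in J'$.

Apply Lemma 3 successively with $j_0=s,\ s-2AK,\ s-4AK,\dots$. This gives $\Delta_j\le K/2$ for all $j\in[m+2AK,m+4AK]$.

Now let $k\in[K_0,K]$ be an integer, and assume also $\mathcal L(m,k)$, which implies $\mathcal L(m,k')$ for all $k'\ge k$. Choose $t$ with $K/2<2^tk\le K$. The inequality $\Delta_{m+4Ak'}\le k'$ holds for $k'=2^tk$. By Lemma 3, it passes from $k'$ to $k'/2$, so it holds for $k'=k$. One more application gives $\Delta_m\le k/2$, and Step 5 of that application gives $a_m\le Ck$.

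Eq. 14 now bounds the number of mistakes by $Ck$ and $D_m$ by $Ck^2$. Every mistake has $N|h_i(\xi_m)|\le Ck$, and by Eq. 8 only $O(k)$ samples have this property. By Lemma 2, the failure probability is at most $Ce^{-k/C}$. Rescaling $k$ and enlarging $C$ covers all $1\le k\le N$. ∎

The theorem has three immediate consequences.

- The expected number of mistakes is bounded independently of $N$. By a union bound, with probability tending to one there are $O(\log N)$ mistakes at all levels in $J$ simultaneously.
- By Lemma A.3(a), the optimal loss is w.o.p. at least $N/C$. The approximation ratio for $\ell$ is therefore $1+O_P(N^{-2})$.
- Trying the at most $2^k$ size-preserving reassignments of the $k$ samples nearest the greedy threshold finds an exact optimum with probability at least $1-Ce^{-k/C}$.

Next, we show that the hypothesis is necessary, apart from the borderline case of zero speed.

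**Theorem 5.** *Suppose that $P$ is regular and $v(\beta)<0$ for some $\beta\in(\beta_0,1)$. There are levels $\beta_-<\beta_+$ and a constant $C$ such that, with $m_\pm=\lceil\beta_\pm N\rceil$, the following holds w.o.p. For all sets $T_-\subseteq T_+$ of sizes $m_-$ and $m_+$, one of the two signs satisfies*
$$|T_\pm\triangle T^*_{m_\pm}|\ge N/C\qquad\text{and}\qquad\Phi(T_\pm)-\Phi(T^*_{m_\pm})\ge N/C.$$

*Proof.* Let $z$ attain $v(\beta)$. For $\beta_-<\beta<\beta_+$ close to $\beta$, we have $h(z,\bar\xi_{\beta_-})<0<h(z,\bar\xi_{\beta_+})$. Hence a neighborhood of $z$, of some probability $\pi>0$, lies in $R_{m_-/N}\setminus R_{m_+/N}$ for large $N$.

By Lemma A.3(b) with $\delta=\pi/10$, w.o.p. $|T^*_{m_-}\setminus T^*_{m_+}|\ge\pi N/2$. Each of these samples is a mistake of $T_-$ or of $T_+$, so one of the two sets makes at least $\pi N/4>2\delta N$ mistakes. By the same lemma, its excess loss is more than $\delta'N$. ∎

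## 5 Gaussian Responses

In this section, we verify the hypotheses of Theorem 4 for Gaussian noise, as in the synthetic experiments of [1]. Then we show that nestedness can fail, and that Theorem 4 is tight.

### 5.1 Two regimes in which the regions are nested

**Theorem 6.** *Let $(x,c)$ satisfy (A), where $c$ is constant or has a bounded density and may depend on $x$. Given $(x,c)$, let $y\sim\mathcal N(\mu(x),\sigma^2)$, with $\mu$ bounded and $\sigma>0$. Then $P$ is regular, with strictly nested regions, in each of the following cases:*

*(i) $\lambda$ is sufficiently large;*

*(ii) for a fixed $w_0$, the quantity $\lambda+\sup_x|\mu(x)-x^\top w_0|$ is sufficiently small.*

*The thresholds depend on $\beta_0$, $\sigma$, the law of $(x,c)$, and on $\sup|\mu|$ in (i) or $w_0$ in (ii).*

*Proof.* Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density and put $t=\theta+c-\lambda\|w\|^2$. Then $\psi(\xi)=\mathbb E\,G(\mu(x)-x^\top w,t)$, where $G(u,t)=0$ for $t\le0$ and
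$$G(u,t)=-\int_0^t\!\int_{-\sqrt s}^{\sqrt s}\phi(r-u)\,dr\,ds\qquad(t>0).$$
The function $G$ is $t_+^{3/2}$ times a smooth function, so its second derivatives are locally $O(1+|t|^{-1/2})$. If $c$ has a bounded density, they are uniformly integrable. Hence $\psi$ is $C^2$, with derivatives jointly continuous in $(\xi,\lambda,\mu)$. If $c$ is constant, the same holds wherever $P(h\le0)>0$. In both cases, the density $p$ of $g(z,w)$ at $\theta=q_w(\beta)$ is positive.

Let $H=\mathbb E[\mathbf 1\{h\le0\}(xx^\top+\lambda I)]$. Let $b$ and $\Sigma$ be the mean and covariance of $\nabla g$ given $h=0$. Differentiating $\psi$ gives
$$\nabla^2\psi=\begin{pmatrix}2H-p(\Sigma+bb^\top)&pb\\ pb^\top&-p\end{pmatrix}.$$
Taking the Schur complement, and evaluating at $\bar w_\beta$ for the second formula,
$$\nabla^2L_\beta=2H-p\Sigma,\qquad v_\beta(z)=\frac1p+(\nabla g-b)^\top(\nabla^2L_\beta)^{-1}b.\tag{16}$$

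By the proof of Lemma A.3, all minimizers lie in a ball that does not depend on $\lambda$ or $\beta$, and $H\succeq(1+\lambda)I/C$. Put $\tau=1+|\theta-\lambda\|w\|^2|$. On $\{h\le0\}$, the vector $\nabla g$ varies by at most $C\sqrt\tau$, so $\|\Sigma\|\le C\tau$. At a minimizer its mean over this set is zero, so there $\|b\|\le C\sqrt\tau$ as well.

Suppose that $p\tau/(1+\lambda)$ is small throughout the ball. Then Eq. 16 shows that $L_\beta$ is strongly convex there, that $M_\beta$ is invertible, and that $v(\beta)\ge1/(2p)$.

The product $p\tau$ does not depend on $\lambda$. It is bounded for $\beta\geq\beta_0$, and it tends to zero uniformly as $\beta\to1$ because the tails are Gaussian. The same tail decay gives the third regularity condition. This proves (i). It also proves (ii) for all $\beta$ above some $\beta_1<1$ that is uniform in the perturbation.

For $\beta\in[\beta_0,\beta_1]$, first let $\lambda=0$ and $\mu(x)=x^\top w_0$. For $t>0$, the function $G(u,t)$ is even in $u$, is strictly increasing in $|u|$, and has $G_{uu}(0,t)>0$. At $\theta=q_{w_0}(\beta)$ we have $P(t>0)\ge\beta_0$. So, by (A) and Eq. 1,
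$$L_\beta(w)\ge\beta\theta+\psi(w,\theta)>\beta\theta+\psi(w_0,\theta)=L_\beta(w_0)\qquad(w\ne w_0).$$
Moreover, $M_\beta=\operatorname{diag}(\mathbb E[G_{uu}(0,t)xx^\top],-p)$ is invertible, and $v_\beta\equiv1/p>0$. A unique nondegenerate minimizer on a compact ball persists under $C^2$-small perturbations, uniformly for $\beta\in[\beta_0,\beta_1]$. So does the positivity of $v_\beta$ on bounded sets. This proves (ii). ∎

### 5.2 A case in which they are not

**Proposition 7.** *Let $x=1$, $c=0$ and $y\sim\mathcal N(2,1)$. For every sufficiently small $\lambda>0$ there is $\beta_0$ such that $P$ is regular and $v(\beta)<0$ for some $\beta\in(\beta_0,1)$.*

*Proof.* For a model $w$, the machine keeps an interval $[w-r,w+r]$ of probability $\beta$. Let $f_\pm$ be the density of $y$ at its endpoints. Log-concavity gives $\beta\ge2r\sqrt{f_+f_-}$, so Eq. 16 yields
$$L_\beta''=2\beta(1+\lambda)-\frac{8rf_+f_-}{f_++f_-}\ge2\beta\lambda>0.$$
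Together with the smoothness and tail bounds above, this makes $P$ regular for every $\beta_0$.

For small $\lambda$, the interval $R_{1/2}$ is close to the interquartile range of $y$, so it lies in $(1,\infty)$. With $\lambda$ fixed and $\beta\to0$, we have $\lambda\bar w_\beta^2\le L_\beta(0)/\beta\to0$, so the center of $R_\beta$ tends to zero. The left endpoint of $R_\beta$ therefore has a positive derivative at some $\beta<1/2$, and there $v(\beta)<0$. Take $\beta_0<\beta$. ∎

For this distribution and this $\beta_0$, the dependence on $\lambda$ is not monotone. By Theorems 4–6, the algorithm makes $O_P(1)$ mistakes for very small and very large $\lambda$, and $\Omega(N)$ mistakes at some level for an intermediate $\lambda$.

### 5.3 Tightness

**Proposition 8.** *Let $x=1$, $c=0$, $\lambda=0$ and $y\sim\mathcal N(0,1)$. For every $\beta\in(0,1)$ and $m=\lceil\beta N\rceil$,*
$$\liminf_{N\to\infty}\Pr\big(\Phi(T_m)-\Phi(T_m^*)\ge1/N\big)>0.$$

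*Proof.* Theorem 4 applies by Theorem 6(ii). Write $R_\beta=[-r,r]$, and let $j=m+L$ for a constant $L$ chosen below. The algorithm deletes the response farthest from the current mean. So $T_j$ consists of all samples between its extremes $y_-<y_+$, and $y_\pm\to\pm r$ in probability. Put $Z=N\big(w_j-(y_-+y_+)/2\big)$. The next deletion is on the left if $Z>0$.

*The imbalance $Z$ is tight.* Let $\xi'=\big((y_-+y_+)/2,\ (y_+-y_-)^2/4\big)$ and $U=N(\xi'-\xi_j^*)$. Then $\Gamma(\xi')=(-2jZ/N,-j)$. Also $M_{j/N}=\operatorname{diag}(2j/N-\nu,-p)$, with $\nu\to4r\phi(r)$ and $p\to\phi(r)/r$. On the event of Theorem 4, $U_1=-Z+O(k)$. On $\mathcal L(j,k)$, we then have
$$\|(\nu U_1,pU_2)\|\le O(k)+\varepsilon\|U\|.$$
Taking $\varepsilon$ small gives $Z=O(k)$. So there is $k_1$, independent of $L$, such that $\Pr(|Z|\le k_1)\ge1/2$ for large $N$. By symmetry, $\Pr(0<Z\le k_1)\geq1/4$.

*A misleading pattern.* Let $\delta=r/\beta$. Consider the event that:

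- $(y_-,y_-+L\delta/N)$ contains exactly $L-1$ responses, the $i$-th within $\delta/(8N)$ of $y_-+3i\delta/(4N)$;
- $(y_+-1/N,y_+)$ contains exactly $L-1$ responses.

Suppose that it occurs and that $0<Z\le k_1$. Each of the first $L-1$ deletions on the left raises the mean by $(\delta+o(1))/N$ and the midpoint by at most $\delta/(2N)$. The algorithm therefore deletes the $L$ leftmost responses.

Deleting a set $S$ of $L$ responses lowers $\Phi$ by
$$\sum_{i\in S}(y_i-w_j)^2+\frac1{j-L}\Big(\sum_{i\in S}(y_i-w_j)\Big)^2.$$
The total distance from $w_j$ of the $L$ rightmost responses exceeds that of the $L$ leftmost by at least $\big(\delta L(L-1)/4-(2k_1+1)L\big)/N$. All these distances are $r+o(1)$ and are within $O(1/N)$ of each other. For a large constant $L$, deleting the rightmost ones is thus better by at least $1/N$.

*Probability of the pattern.* Condition on the deleted samples, the two extreme samples of $T_j$, and $w_j$. These determine all decisions so far. The other $j-2$ responses are i.i.d. normals restricted to $(y_-,y_+)$ and conditioned on their sum. This conditional law does not depend on the mean of the normal, which we may take to be $(y_-+y_+)/2$. The prescribed sum is then within $k_1$ of its expectation.

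Without the condition on the sum, the pattern has probability bounded below, by the Poisson limit theorem. Fixing the responses in the two end windows as in the pattern changes the expectation and variance of the sum by $O(1)$. By the local limit theorem for bounded densities, it changes the density of the sum at the prescribed value by a factor $1+o(1)$. By Bayes' rule, the conditional probability of the pattern is also bounded below. ∎

## 6 Conclusions

On regular random data, the quality of greedy outsourcing is decided by the direction in which the optimal machine region moves as automation increases. If its boundary always advances, the algorithm makes a bounded expected number of mistakes. If the boundary retreats somewhere, no single outsourcing order is asymptotically optimal at all levels.

Several questions remain open. We have not treated the borderline case of zero speed, or degenerate distributions such as uniform noise. We also have not determined how the constants grow with the dimension, or whether the probability of exact optimality has a limit.

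## A Auxiliary Lemmas

**Lemma A.1** ([13, Theorems 2.6.7 and 2.14.1] with [14]). *Let $\mathcal F$ be a uniformly bounded VC-subgraph class whose members vanish outside a set of probability at most $r/N$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_{f\in\mathcal F}\Big|\sum_{i=1}^N\big(f(z_i)-\mathbb Ef\big)\Big|\le C(\sqrt{rt}+t).$$
*The constant depends only on the uniform bound and the VC index.*

In particular, sample averages over such a class are w.o.p. uniformly within any fixed tolerance of their means. All classes used in this paper are, coordinate by coordinate, semialgebraic of bounded complexity, and hence VC-subgraph.

**Lemma A.2.** *Let $X$ be a sum of $n$ i.i.d. vectors in $\mathbb R^{d'}$ with norm at most $C_0$ and covariance at least $I/C_0$. Then $\Pr(\|X-a\|\le t)\le C(t/\sqrt n)^{d'}$ for all $a$ and all $t\ge1$, where $C$ depends only on $C_0$ and $d'$.*

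*Proof.* Taylor expansion gives $|\mathbb Ee^{iu^\top X}|\le e^{-n\|u\|^2/C}$ for $\|u\|\le u_0$, where $u_0$ depends only on $C_0$. Esseen's inequality [15] states that
$$\sup_a\Pr(\|X-a\|\le1/u_0)\le Cu_0^{-d'}\int_{\|u\|\le u_0}|\mathbb Ee^{iu^\top X}|\,du.$$
The right side is $O(n^{-d'/2})$. A ball of radius $t$ is covered by $O(t^{d'})$ balls of radius $1/u_0$. ∎

**Lemma A.3.** *Let $P$ be regular, let $J\subset(\beta_0,1)$ be compact, and let $\delta>0$. There are $\delta'>0$, and $C$ independent of $J$ and $\delta$, such that w.o.p.:*

*(a) every $T$ with $|T|\ge\beta_0N$ satisfies $\sum_{i\in T}x_ix_i^\top\succeq(N/C)I$, $\|w(T)\|\le C$ and $\ell(\mathcal V\setminus T)\ge N/C$;*

*(b) every $T$ with $\beta=|T|/N\in J$ and $\Phi(T)\le\Phi(T^*_{|T|})+\delta'N$ satisfies $|T\triangle\{i:z_i\in R_\beta\}|\le\delta N$;*

*(c) $\|\xi_j^*-\bar\xi_{j/N}\|\le\delta$ for all $j/N\in J$.*

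*Proof.* By (A) and compactness, some $r>0$ satisfies $\sup_{\|u\|=1}P(|x^\top u|\le r)<\beta_0$. Lemma A.1 then gives the matrix bound. Since
$$\sum_{i\in T}(x_i^\top w(T))^2\le\sum_{i\in\mathcal V}y_i^2\le CN\quad\text{w.o.p.},$$
the models are bounded. The same argument applied to $P$ bounds the minimizers of $L_\beta$, uniformly in $\lambda$ and $\beta\geq\beta_0$. Likewise, $\sup_{\|w\|\le C}P(|y-x^\top w|\le r)<\beta_0$ for small $r$, which gives the lower bound on $\ell$. This proves (a).

On $\|w\|\le C$, the empirical distribution functions of $g(z,w)$ converge uniformly, by Lemma A.1. Moreover, $|g|\le C(1+y^2)$, and $N^{-1}\sum_iy_i^2\mathbf 1\{|y_i|>Y\}$ is w.o.p. small for large $Y$, by Bernstein's inequality. Hence, w.o.p., the sum of the $j$ smallest $g_i(w)$, divided by $N$, is uniformly within any fixed tolerance of $L_{j/N}(w)$.

By uniqueness and compactness, a set $T$ as in (b) has $w(T)$ as close to $\bar w_\beta$ as we wish when $\delta'$ is small. With $\bar T=\{i:z_i\in R_\beta\}$, it follows that
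$$\frac1N\sum_{i\in T\triangle\bar T}|h_i(\bar\xi_\beta)|=\frac1N\sum_{i\in T}h_i(\bar\xi_\beta)-\frac1N\sum_{i\in\bar T}h_i(\bar\xi_\beta)$$
is small, because both terms on the right are close to $\psi(\bar\xi_\beta)$. Since $h(z,\bar\xi_\beta)$ has a bounded density near zero, this proves (b).

Finally, $\theta_j^*$ is the empirical $j/N$-quantile of $g(z,w_j^*)$, and the population density is positive at $\bar\theta_{j/N}$. This proves (c). ∎
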